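\documentclass[11pt]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ghat}{\widehat g}
\newcommand{\khat}{\widehat k}
\newcommand{\hhat}{\widehat h}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries The Memory Cost of Critical Networks:\\
A Log-Determinant Law, Optimal Certified Architectures,\\
and the Price of Parameter Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

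\begin{document}
\maketitle

\begin{abstract}
We determine how many hidden states are needed to reproduce a hereditary
network near criticality, and how evenly they can be spread over its nodes.
Let $A$ be any nonnegative subcritical excitation matrix, directed and of any
size, and let the memory kernel be completely monotone with tail exponent
$\gamma\in(0,1)$. Put $\Lambda=-\log\det(I-A)$ and $\ell=\log(1/\eps)$. On $n$
nodes, the least number of states giving operator error $\eps$ in the energy
norm is $\ell\Lambda/(\pi^2\gamma)+O(\Lambda+n\ell^2)$. The lower bound holds
for every model with a continuous finite-dimensional state, including
nonlinear and time-varying ones. The upper bound is attained by positive
rational kernels on the original graph, which keep the branching certificate
and remain accurate under saturation. For such certified models, the least
possible number of poles at the busiest node obeys the same law, with $n$
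replaced by $1$ and $\Lambda$ by the largest log-determinant per node of a
subnetwork. For random-walk excitation on any connected simple graph,
$O(\ell^2)$ poles per node therefore reproduce critical fractional dynamics up
to times exponential in $n$, whereas a kernel shared by all nodes needs order
$\ell\log T$ poles to reach a long horizon $T$. The main tool is a packing
theorem for rapidly hit sets of a Markov chain, proved with the
Marcus--Spielman--Srivastava theorem and Hall's theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A finite-state model of long memory replaces a slowly decaying kernel by a sum
of exponentials. On a network, the usual practice is to install the same sum at
every node. Herrera-Mar\'in \citep{herrera2026flno} describes an expressivity
frontier for such models: no finite rational kernel reproduces fractional
critical relaxation, and the pole count grows with the horizon. He also shows
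that positive rational kernels and nonnegative excitation can be certified
stable through a Perron root. His approximation rates concern one scalar symbol
on the real axis, before the feedback loop is closed. They leave open how much
memory a given \emph{network} needs, where that memory must be stored, and
whether certification makes it more expensive.

We answer these questions for the intensity equation of that model, with an
optional saturating activation $\varphi$:
\begin{equation}
\label{eq:net}
\lambda_i'(t)=-\lambda_i(t)+\int_0^t g_i(t-s)\,\big(A\varphi(\lambda)\big)_i(s)\,ds+f_i(t),
\qquad \lambda(0)=0 .
\end{equation}
Here $i\in V=\{1,\dots,n\}$. In the true network every $g_i$ equals one
completely monotone kernel $g$ of unit mass. For a subcritical network on an
infinite horizon, the answers are governed by
\[
\Lambda=-\log\det(I-A),\qquad
\Lambda^*=\max_{\emptyset\ne U\subset V}\frac{-\log\det(I-A_U)}{|U|},
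\]
where $A_U$ is a principal submatrix. The first number fixes the total state
dimension. The second fixes the number of poles at the busiest node.

The mechanism is that a slow exponential carries little of the mass of $g$, so
it matters only to modes that are nearly critical. For nonnegative excitation,
those modes vary slowly across the graph. The exponential can therefore be
deleted at most nodes and amplified at a few, provided a random walk reaches
those few quickly enough. The difficulty is to choose such sets for all time
scales at once, on an arbitrary weighted graph, without overloading any node
and without losing a factor $\log n$.

\subsection{Contributions}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=1.05cm,itemsep=2pt]
\item \textbf{A log-determinant law for the state dimension}
(Theorem~\ref{thm:main}(i)). The leading constant is $1/(\pi^2\gamma)$.
Certified models attain it, and no nonlinear or time-varying model improves it.
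\item \textbf{A min--max law for the width} (Theorem~\ref{thm:main}(ii)). The
only obstruction to a small certified width is a subnetwork with a large
log-determinant per node. One model attains both optima.
\item \textbf{A bound for every completely monotone kernel}
(Theorem~\ref{thm:universal}), with absolute constants and no assumption on the
tail or the range of time scales.
\item \textbf{The price of parameter sharing} (Corollary~\ref{cor:graphs}). On
every connected simple graph, requiring one kernel at all nodes can multiply
the necessary memory by a factor of order $n$.
\item \textbf{A packing theorem for Markov chains}
(Theorem~\ref{thm:packing}), which underlies all the upper bounds.
\end{enumerate}

\subsection{Related work}

\emph{Scalar memory.} Root-exponential approximation of fractional powers is
classical \citep{stahl2003}, as is the corresponding decay of Hankel singular
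values \citep{widom1966}. The closest recent complexity result is that of Song
\citep{song2026}, who proves that $\Theta(\log^2(1/\eps))$ linear states are
necessary and sufficient to forecast a scalar process with algebraic memory.
Banks of exponentials also underlie fractional state-space layers
\citep{kobyzev2026}. These works do not address the dependence on a network.

\emph{Memory on graphs and meshes.} Oblivious convolution quadrature
\citep{schadle2006} stores logarithmically many vectors in the horizon, and
exponential sums are used for fractional diffusion on graphs in
\citep{deniskin2026}. Hankel-norm reduction \citep{glover1984} and low-rank
history compression \citep{li2022isvd} exploit spatial structure, but need not
preserve the graph or positivity. Exact minimal dimensions of renewal networks
with rational clocks are computed in \citep{pelissier2026}. That heterogeneous
exponential clocks can produce long memory is known from aggregation
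\citep{granger1980} and from scaling limits of trap models
\citep{benarous2007}. We know of no earlier two-sided bound on the approximate
state complexity in terms of the excitation matrix.

\emph{Methods.} We use the theorem of Marcus, Spielman and Srivastava
\citep{mss2015} by repeated halving, as in \citep{nitzan2016}, and on direct
sums, as in \citep{bownik2024}. The equalization of leverage scores that
precedes it is a variant of Forster's scaling \citep{forster2002}. The scalar
quadrature combines Gauss rules \citep{gautschi2004} with Zolotarev's points
\citep{beckermann2017}. The antipodal argument in the lower bound is that of
DeVore, Howard and Micchelli \citep{devore1989}. The tree count in
Corollary~\ref{cor:graphs} follows \citep{alon1990,kostochka1995}.

\subsection{Notation and organization}

Hats denote Laplace transforms, $r(A)$ is the spectral radius, and
$\ell=\log(1/\eps)$. Constants $c,C>0$ depend at most on $g$.
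Section~\ref{sec:arch} defines the model classes;
Sections~\ref{sec:frontier}--\ref{sec:sharing} state the frontier;
Section~\ref{sec:packing} proves the packing theorem; and
Section~\ref{sec:discussion} lists limitations. The appendices complete the
proofs.

\section{Certified and general finite-state architectures}
\label{sec:arch}

\begin{definition}[Networks and activations]
A \emph{Perron network} is a nonnegative $n\times n$ matrix $A$ with a positive
row vector $\pi$ such that $A\mathbf1\le\mathbf1$ and $\pi A\le\pi$. An
\emph{activation} is a map $\varphi(\lambda)_i(t)=\varphi_i(t,\lambda_i(t))$,
measurable in $t$, with each $\varphi_i(t,\cdot)$ nondecreasing, $1$-Lipschitz
and zero at zero.
\end{definition}

The normalization loses no generality. If $A\ge0$ and $r(A)<1$, or if $A$ is
irreducible and $r(A)=1$, there are positive vectors with $Av\le v$ and
$wA\le w$. Then $\diag(v)^{-1}A\diag(v)$ is a Perron network with
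$\pi_i=w_iv_i$, and it has the same principal minors as $A$.

Write $\ip xy=\sum_i\pi_ix_i\bar y_i$, with norm $\|\cdot\|$. Then $\|A\|\le1$,
and
\begin{equation}
\label{eq:dirichlet}
\E(x):=\Re\ip{(I-A)x}x=\tfrac12\sum_{i,j}\pi_iA_{ij}|x_i-x_j|^2+\sum_i\kappa_i|x_i|^2,
\end{equation}
where $2\kappa_i=\pi_i(1-(A\mathbf1)_i)+\pi_i-(\pi A)_i\ge0$.

\begin{definition}[Kernels]
A \emph{kernel} is a function $g(t)=\int re^{-rt}\mu(dr)$, with $\mu$ a
probability measure on $(0,\infty)$. It has \emph{$d$ poles} if $\mu$ is
supported on $d$ points. It has \emph{tail exponent} $\gamma\in(0,1)$ if, for
some $\beta,\delta>0$,
\begin{equation}
\label{eq:tail}
1-\ghat(\xi)=\beta\xi^\gamma+O(|\xi|^{\gamma+\delta})
\qquad(\xi\to0,\ \Re\xi\ge0).
\end{equation}
\end{definition}

The Omori kernel $\gamma(1+t)^{-1-\gamma}$ and the Mittag-Leffler kernel with
symbol $(1+\xi^\gamma)^{-1}$ satisfy \eqref{eq:tail}.

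Fix a discount $\sigma\in[0,1]$, which represents the horizon $T=1/\sigma$. We
always assume $\sigma>0$ or $r(A)<1$, so exactly critical networks are included
on finite horizons. For signals put
$(x,y)=\int_0^\infty e^{-2\sigma t}\ip{x(t)}{y(t)}\,dt$, with norm
$\|\cdot\|_2$. Since $r(A)<1+\sigma$, Picard iteration solves \eqref{eq:net}
uniquely in this space, for any kernels $g_i$. Define
\[
k=e^{-(\cdot)}*g,\qquad \theta(\xi)=1-|\khat(\xi)|^2,\qquad
H_\xi(x)=\theta(\xi)\|x\|^2+\E(x).
\]
The \emph{energy norm} and its dual are
\[
\|x\|_E^2=\frac1{2\pi}\int_\R H_{\sigma+i\omega}\big(\widehat x(\sigma+i\omega)\big)\,d\omega,
\qquad \|f\|_*=\sup_{\|x\|_E\le1}|(f,x)|,
\]
where the supremum runs over signals on the whole time axis.

\begin{definition}[Models and their cost]
\label{def:models}
Forcings are continuous functions with compact support in $(0,\infty)$. A map
$f\mapsto\tl$ is \emph{$\eps$-accurate} if, with $\lambda$ the true response,
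\begin{equation}
\label{eq:accurate}
\|\tl-\lambda\|_E\le\eps\|f\|_*\qquad\text{for every forcing }f .
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=0.85cm]
\item A \emph{$d$-state model} is a map $f\mapsto\tl$ with the following
property. For each $t_0$ and each $f$ supported in $(0,t_0)$, the output after
$t_0$ is determined by a vector $z_{t_0}(f)\in\R^d$, and $z_{t_0}$ is continuous
on finite-dimensional spaces of forcings. Let $N(\eps)$ be the least $d$ for
which such a model is $\eps$-accurate for the linear network,
$\varphi=\mathrm{id}$.
\item A \emph{certified model} is equation \eqref{eq:net}, with the true matrix
$A$ and kernels $g_i$ having $d_i<\infty$ poles. We call it $\eps$-accurate if
\eqref{eq:accurate} holds for every activation, used in both equations. Let
$W(\eps)$ be the least \emph{width} $\max_id_i$ of such a model.
\end{enumerate}
\end{definition}

Class (a) contains every system $z'=F(t,z,f)$, $\tl=G(t,z,f)$ on $\R^d$ whose
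state depends continuously on its input. It therefore includes deep, gated and
selective recurrences. A certified model has $n+\sum_id_i$ states. Its residues
are positive and its kernels have unit mass, so its branching matrix is exactly
$A$ and its stability margin is that of the true network.

\begin{remark}[Meaning of the norm]
The true response satisfies $\|\lambda\|_E\le C\|f\|_*$ with an absolute
constant, however close the network is to criticality
(Lemma~\ref{lem:energy}). Thus \eqref{eq:accurate} is a normalized operator
error. If $A$ is self-adjoint and $m=1-\khat(\sigma)r(A)$, it implies
$\|\tl-\lambda\|_2\le\eps m^{-1}\|f\|_2$, while the linear solution operator has
$L^2$ norm at least $1/(2m)$. Unlike this $L^2$ bound, \eqref{eq:accurate} does
not allow all modes but the most critical one to be discarded.
\end{remark}

\section{The expressivity frontier of a network}
\label{sec:frontier}

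Let $a=\khat(\sigma)$, so that $a=1$ on an infinite horizon, and set
\begin{equation}
\label{eq:Lambda}
\Lambda(U)=-\log\det(I-aA_U)=\sum_{p\ge1}\frac{\tr(aA_U)^p}p,\qquad
\Lambda=\Lambda(V),\qquad \Lambda^*=\max_{U\ne\emptyset}\frac{\Lambda(U)}{|U|}.
\end{equation}
Thus $\Lambda(U)$ is the total weight of the closed excitation loops inside $U$
\citep{lejan2011}.

\begin{theorem}[Log-determinant laws]
\label{thm:main}
Let $g$ have tail exponent $\gamma$. There are $C,\eps_0>0$, depending only on
$g$, such that for every Perron network, every admissible $\sigma$ and every
$\eps\le\eps_0$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
\item \textup{(State dimension.)} $N(\eps)\ge n$, and
\[
\Big|N(\eps)-\frac{\ell\,\Lambda}{\pi^2\gamma}\Big|\le C\,(\Lambda+n\ell^2).
\]
\item \textup{(Width.)}
\[
\Big|W(\eps)-\frac{\ell\,\Lambda^*}{\pi^2\gamma}\Big|\le C\,(\Lambda^*+\ell^2).
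\]
\end{enumerate}
One $\eps$-accurate certified model satisfies both upper bounds. In the linear
case it also satisfies $\|\tl-\lambda\|_E\le\eps\|\lambda\|_E$ for every
forcing.
\end{theorem}

At any fixed, sufficiently small tolerance, it follows that
\[
N\asymp n+\Lambda,\qquad W\asymp1+\Lambda^*,
\]
uniformly over all networks and horizons. In particular, a family of networks
has certified models of bounded width if and only if $\Lambda^*$ is bounded on
it. The same two invariants suffice without any assumption on the tail.

\begin{theorem}[Arbitrary completely monotone memory]
\label{thm:universal}
For every kernel, every Perron network, every admissible $\sigma$ and every
$\eps\le1/2$, there is an $\eps$-accurate certified model with
\[
\sum_id_i\le\frac C\eps\,(\Lambda+n\ell),\qquad
\max_id_i\le\frac C\eps\,(\Lambda^*+\ell),
\]
where $C$ is an absolute constant.
\end{theorem}

The upper bounds are derived from Theorem~\ref{thm:packing} in
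Appendix~\ref{app:upper}. The lower bounds are proved in
Appendix~\ref{app:lower}.

\section{Parameter sharing and graph size}
\label{sec:sharing}

\begin{corollary}[Bounded width at criticality]
\label{cor:graphs}
Let $P$ be the simple random walk on a connected simple graph with $n\ge2$
vertices. Let $A=\rho P$ with $0<\rho\le1$, and put $m=1-a\rho$. Then
$\Lambda^*\le\log6+n^{-1}\log(1/m)$. Under the hypotheses of
Theorem~\ref{thm:main},
\[
W(\eps)\le C\ell\Big(\ell+\frac{\log(1/m)}n\Big).
\]
In contrast, an $\eps$-accurate certified model with one kernel at all nodes
has at least $(\ell-C)\log(1/m)/(\pi^2\gamma)-C\ell^2$ poles per node.
\end{corollary}

\begin{proof}
Let $U\ne V$, and merge $V\setminus U$ into a root. By the matrix-tree theorem,
the resulting multigraph has $\det(I-P_U)\prod_{u\in U}\deg u$ spanning trees.
Let every $u\in U$ point to a neighbor, which can be done in
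$\prod_{u\in U}\deg u$ ways. Delete one arc from each directed cycle, and extend
the remaining forest to a spanning tree.

Given the tree, there are at most $2^{|U|}$ possible forests. In a component of
size $s$ that avoids the root, there are at most $s^2\le3^s$ possible deleted
arcs. These data determine all arcs, since they point toward the root or toward
the tail of a deleted arc. Hence $\det(I-P_U)\ge6^{-|U|}$, and the series in
\eqref{eq:Lambda} gives $\Lambda(U)\le|U|\log6$. For any vertex $o$, Cramer's
rule gives
\[
\Lambda(V)-\Lambda(V\setminus\{o\})=\log\big((I-aA)^{-1}\big)_{oo}\le\log(1/m).
\]
This proves the bounds on $\Lambda^*$ and $W$.

A shared kernel with $d$ poles preserves spatially constant signals. On these,
it defines a $(d+1)$-state model of the one-node network $(\rho)$. Apply
Lemma~\ref{lem:lower} to that network, for which $\Lambda=\log(1/m)$.
\end{proof}

At exact criticality $m\asymp T^{-\gamma}$. Width $O(\ell^2)$ then suffices up
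to $T=e^{n\ell}$, a horizon at which a shared kernel needs width of order
$n\ell^2$ for large $n$ and small $\eps$. Over this whole range, the growth of
the pole count with the horizon is caused by parameter sharing.

\section{Placing the slow memory}
\label{sec:packing}

Adjoin a vertex $\partial$ at which all functions vanish. By
\eqref{eq:dirichlet}, the form
\[
\E_a(x):=a\E(x)+(1-a)\|x\|^2=\sum_{\{u,v\}\subset V\cup\{\partial\}}c_{uv}|x_u-x_v|^2
\]
has nonnegative conductances $c_{uv}$. Let $\nu_l(U)\in[0,2]$ be its
eigenvalues, relative to $\|\cdot\|^2$, on functions supported in $U$.

\begin{lemma}
\label{lem:det}
The form $\E_a$ is positive definite, and
$\sum_l\log_+(1/\nu_l(U))\le\Lambda(U)+2|U|$.
\end{lemma}

\begin{proof}
The matrix $B=\diag(\pi_U)(I-aA_U)$ has nonpositive off-diagonal entries and
nonnegative row and column sums. By the directed matrix-tree theorem
\citep{chaiken1982}, $\det B$ is a sum, over trees oriented toward $\partial$,
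of products of the numbers $-B_{uv}$ and the row sums. Passing to $B+B^\top$
does not decrease any of these numbers. Hence
$0<\det(I-aA_U)\le2^{|U|}\prod_l\nu_l(U)$. Now use
$\log_+(1/\nu)\le\log(2/\nu)$.
\end{proof}

\begin{theorem}[Packing rapidly hit sets]
\label{thm:packing}
For every $b\ge32$ there are sets $S_1,S_2,\ldots\subset V$ such that
\begin{equation}
\label{eq:hit}
\E_a(x)\ge e^{-jb}\|x\|^2\qquad\text{whenever $x$ vanishes on }S_j,
\end{equation}
and
\begin{equation}
\label{eq:load}
\sum_j|S_j|\le n+\frac{\Lambda+2n}{b-31},\qquad
\max_u\#\{j:u\in S_j\}\le2+\frac{\Lambda^*+2}{b-31}.
\end{equation}
\end{theorem}

Condition \eqref{eq:hit} says that the symmetrized walk is absorbed by
$S_j\cup\{\partial\}$ at rate at least $e^{-jb}$. We use the following result
\citep[Theorem~1.4]{mss2015}. If $z_u$ are finitely many independent, finitely
supported random vectors with $\sum_u\mathbb Ez_uz_u^*\preceq I$ and
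$\mathbb E|z_u|^2\le\eta$, then
\begin{equation}
\label{eq:mss}
\sum_uz_uz_u^*\preceq(1+\sqrt\eta)^2I\quad\text{with positive probability.}
\end{equation}
The original statement assumes that the expected sum equals $I$. Adding short
deterministic vectors gives this form.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
It suffices to consider real $x$. Since $\E_a$ is positive definite, we can take
$S_j=\emptyset$ for all $j$ beyond some $J$. Write $\E_a(x)=x^\top Lx$, and for
$1\le j\le J$ put
\[
M_j=144\cdot4^j,\qquad q_j=2\cdot4^jM_j^2e^{-jb}.
\]
We first build disjoint sets that handle everything except small traps, and
then match each trap to one of its vertices.

\emph{Step 1: weights.} Expansion in principal minors bounds
$\det(L+\diag e^{z})$ below by a positive multiple of
$\exp(\sum_u\max(z_u,0))$. So
$\log\det(L+\diag e^z)-(9/M_j)\sum_uz_u$ attains its minimum over $z\in\R^n$. At
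a minimizer, $Y^j=\diag(y^j)=\diag e^z$ satisfies
\begin{equation}
\label{eq:leverage}
y^j_u\,\big((L+Y^j)^{-1}\big)_{uu}=9/M_j=4^{-j}/16\qquad(u\in V).
\end{equation}
Let $Y^j_R$ denote $Y^j$ with the entries outside $R$ set to zero.

\emph{Step 2: disjoint sets.} Put $R_0=V$. We split $R_{i-1}=D_i\sqcup R_i$
successively so that
\begin{equation}
\label{eq:split}
L+Y^j_R\succeq4^{-i}(L+Y^j)\qquad\text{for }R\in\{D_i,R_i\},\ i\le j\le J.
\end{equation}
At stage $i$, let $B_j=L+Y^j_{R_{i-1}}$ and
$v_{uj}=(y^j_u)^{1/2}B_j^{-1/2}e_u$ for $u\in R_{i-1}$. Then
$\sum_uv_{uj}v_{uj}^\top\preceq I$. By induction and \eqref{eq:leverage},
$|v_{uj}|^2\le4^{i-1-j}/16$.

For each $u$, form $\sqrt2\bigoplus_{j=i}^J(\pm v_{uj})$ with independent fair
signs. Let $z_u$ be this vector, placed in one of two orthogonal copies of the
space according to a fair coin. The expected sum of the $z_uz_u^\top$ is block
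diagonal and at most $I$, and $|z_u|^2\le1/24$. By \eqref{eq:mss}, some outcome
has $\sum_uz_uz_u^\top\preceq\frac32I$. Its coins split $R_{i-1}$ into two
parts. The diagonal blocks give $Y^j_R\preceq\frac34B_j$ for each part $R$.
Subtracting from $B_j$ proves \eqref{eq:split} for the other part.

The sets $D_j$ are therefore pairwise disjoint, and
\begin{equation}
\label{eq:diffuse}
\sum_uy^j_ux_u^2\le4^j\E_a(x)\qquad\text{if $x$ vanishes on }D_j .
\end{equation}

\emph{Step 3: the remaining traps are small.} Fix $j$ and drop it from the
notation. Put
\[
Q(x)=\E_a(x)+\sum_vy_vx_v^2,\qquad p_u=\min\{Q(x):x_u=1\}.
\]
By \eqref{eq:leverage}, $y_u=9p_u/M$. Call $u$ \emph{trapped} if
$p_u\le\tau/(4M)$, where $\tau=q\pi_u$. In that case let $T_u$ be the component
of $u$ in the graph on $V\cup\{\partial\}$ whose edges have conductance at least
$\tau$. We claim that
\begin{equation}
\label{eq:trap}
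\partial\notin T_u,\qquad|T_u|\le M,\qquad\E_a(\mathbf1_{T_u})\le9M^2q\pi_u .
\end{equation}

Let $x^*$ attain $p_u$. If $v$ is joined to $u$ by at most $M$ edges of this
graph, then
\[
|x_v-x_u|^2\le(M/\tau)\E_a(x)\le Q(x)/(4p_u)\qquad\text{for all }x .
\]
Consequently $x^*_v\ge1/2$, so $v\ne\partial$. Also
$|x_v|\le\frac32(Q(x)/p_u)^{1/2}$ for all $x$, so $p_v\ge4p_u/9$ and
$y_v(x_v^*)^2\ge p_u/M$. Since $Q(x^*)=p_u$, there are at most $M$ such vertices
$v$. A component with more than $M$ vertices would contain $M+1$ of them. This
proves the first two claims.

For a neighbor $w\in V\setminus T_u$ of $T_u$, let
$\alpha_w=c_{vw}<\tau$ be its largest conductance to a vertex $v\in T_u$. Put
$m_w=\min(\alpha_w,p_u)$. For all $x$,
\[
|x_w|\le|x_v|+(Q(x)/\alpha_w)^{1/2}\le3\,(Q(x)/m_w)^{1/2},
\]
so $y_w\ge m_w/M$. It follows that
\[
\alpha_w(x_v^*-x_w^*)^2+y_w(x_w^*)^2\ge\frac{m_w}M\,\frac{(x_v^*)^2}2\ge\frac{m_w}{8M}.
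\]
Different $w$ use different terms of $Q(x^*)$, so $\sum_wm_w\le8Mp_u$. Since
$\alpha_w$ and $p_u$ are at most $\tau$, we have $\alpha_w\le(\tau/p_u)m_w$, and
thus $\sum_w\alpha_w\le8M\tau$. Including the edges to $\partial$ gives
$\E_a(\mathbf1_{T_u})\le M\cdot8M\tau+M\tau$. This proves \eqref{eq:trap}.

\emph{Step 4: matching.} Components at different conductance thresholds are
nested or disjoint. Hence the family $\mathcal T_j$ of minimal sets $T_u$ at
level $j$ is disjoint. On the span of their indicators, \eqref{eq:trap} gives
\[
\E_a(x)\le18M_j^2q_j\|x\|^2=36\cdot144^4\cdot4^{5j}e^{-jb}\|x\|^2\le e^{-j(b-31)}\|x\|^2 .
\]
By the min--max principle and Lemma~\ref{lem:det}, every $U\subset V$ satisfies
\begin{equation}
\label{eq:hall}
\#\{(j,T):T\in\mathcal T_j,\ T\subset U\}
\le\sum_{j\ge1}\#\{l:\nu_l(U)\le e^{-j(b-31)}\}
\le\frac{\Lambda(U)+2|U|}{b-31}.
\end{equation}
This is Hall's condition for assigning to each pair $(j,T)$ a vertex of $T$,
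with no vertex used more than $\lceil(\Lambda^*+2)/(b-31)\rceil$ times. Let
$S_j$ consist of $D_j$ and the vertices assigned at level $j$. The disjointness
of the $D_j$, and \eqref{eq:hall} with $U=V$, give \eqref{eq:load}.

\emph{Step 5: the absorption rate.} Let $x$ vanish on $S_j$. If $u$ is not
trapped, then $q\pi_u\le4Mp_u\le M^2y_u$, and \eqref{eq:diffuse} applies. If $u$
is trapped, then $T_u$ contains a vertex of $S_j$. A path to that vertex gives
\[
q\pi_ux_u^2\le M\sum_{\{v,w\}\subset T_u}c_{vw}(x_v-x_w)^2 .
\]
The sets $T_u$ containing a given edge form a chain. Their labels $u$ all lie
in the largest one, so there are at most $M$ of them. Summing over $u$ yields
$q\|x\|^2\le M^2(4^j+1)\E_a(x)$, which implies \eqref{eq:hit}.
\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}

The Perron root decides stability, but it does not decide the memory cost. Two
networks with the same size and margin $m$ can have $\Lambda^*$ of order
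$\log(1/m)$ and of order $1+n^{-1}\log(1/m)$, respectively. Large width is
forced by small, nearly closed groups of nodes. To leading order in $\Lambda$,
keeping the graph, positive residues and the exact certificate costs no extra
states.

The constant $1/(\pi^2\gamma)$ is identified when $\ell$ is large and
$\Lambda\gg n\ell$, or $\Lambda^*\gg\ell$ for the width. We do not claim that
the $\ell^2$ remainders are attained on every network; for $A=0$ no memory is
needed. The lower bound on $N$ covers all continuous-state models. The lower
bound on $W$ concerns certified models, and it uses their accuracy for
activations that silence part of the network.

The construction takes $A$ and $g$ as known. Its use of \eqref{eq:mss} is
existential, and we give neither an efficient algorithm nor a training
guarantee. Nonnegativity of $A$ is used throughout, so inhibitory networks are
not covered.

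\appendix

\section{Proofs of the upper bounds}
\label{app:upper}

For $\Re\xi\ge0$, the symbol of every kernel lies in the disc
$|z-\frac12|\le\frac12$. In this disc,
\begin{equation}
\label{eq:disc}
|1-z|^2\le\Re(1-z)\le1-|z|^2 .
\end{equation}
Applying this to $\ghat$ and to $(1+\xi)^{-1}$ gives
\begin{equation}
\label{eq:theta}
\Re(1-\ghat)\le\theta,\qquad|1-\khat|\le2\theta^{1/2},\qquad
\theta\ge\frac{|\xi|^2}{1+|\xi|^2}.
\end{equation}
On $\Re\xi=\sigma$ we have $|\khat|\le a$, so
$\E_a\le H_\xi\le3\|\cdot\|^2$. Under \eqref{eq:tail},
\begin{equation}
\label{eq:thetatail}
\theta(\xi)\asymp\min(1,|\xi|^\gamma),\qquad|1-\ghat(\xi)|\le C\min(1,|\xi|^\gamma).
\end{equation}
Powers of $\theta$ act on signals as multipliers on the line $\Re\xi=\sigma$.

\begin{lemma}[Energy estimate]
\label{lem:energy}
Let $x,y,z$ be real signals of finite norm with $x=k*y+z$ and $y(t)=AD(t)x(t)$,
where $D(t)$ is diagonal with entries in $[0,1]$. Then
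$\|x\|_E+\|y\|_E\le C\|z\|_*$, with $C$ absolute.
\end{lemma}

\begin{proof}
Put $X=\|z\|_*\|x\|_E+\|z\|_*^2$, and note that $\|z\|_2\le\sqrt3\|z\|_*$. We
have
\[
\|k*y\|_2\le\|y\|_2\le\|x\|_2,\qquad\|x\|_2^2-\|k*y\|_2^2\le2(z,x)\le2X .
\]
Hence both $\|\theta^{1/2}y\|_2^2=\|y\|_2^2-\|k*y\|_2^2$ and
$\|x\|_2^2-\|y\|_2^2$ are at most $2X$. From $x=k*y+z$ and \eqref{eq:theta},
also $\|\theta^{1/2}x\|_2^2+\|x-y\|_2^2\le CX$.

For $d\in[0,1]$ we have
$\frac12(x_i^2+x_j^2)-dx_ix_j\ge\frac14(x_i-x_j)^2$. Summing with weights
$\pi_iA_{ij}$ gives $\E(x)\le2\ip{x-y}x$ at each time. Moreover,
\[
2(x-y,x)=\|x-y\|_2^2+\|x\|_2^2-\|y\|_2^2\le CX .
\]
Thus $\|x\|_E^2\le CX$, and so $\|x\|_E\le C\|z\|_*$. Finally,
$\|y\|_E\le\|x\|_E+\sqrt3\|x-y\|_2$.
\end{proof}

\begin{lemma}[Closing the loop]
\label{lem:loop}
Let $\Delta(\xi)=\diag(\ghat_i-\ghat)/(1+\xi)$. Suppose that
$|\ip{\Delta x}y|\le\eps H_\xi(x)^{1/2}H_\xi(y)^{1/2}$ on $\Re\xi=\sigma$, with
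$\eps$ below an absolute constant. Then the model $(g_i)$ is $C\eps$-accurate.
In the linear case, $\|\tl-\lambda\|_E\le C\eps\|\lambda\|_E$.
\end{lemma}

\begin{proof}
Let $y=A\varphi(\lambda)$ and $\widetilde y=A\varphi(\tl)$. Then
\[
\lambda=k*y+e^{-(\cdot)}*f,\qquad\tl-\lambda=k*(\widetilde y-y)+\Delta\widetilde y .
\]
Lemma~\ref{lem:energy} applies to both equations, with $D$ given by difference
quotients of $\varphi$. It yields $\|y\|_E\le C\|f\|_*$ and
\[
\|\tl-\lambda\|_E+\|\widetilde y-y\|_E\le C\eps\big(\|y\|_E+\|\widetilde y-y\|_E\big).
\]
Absorb the last term on the left. In the linear case,
$\|x-Ax\|^2\le2\E(x)$ gives $\|y\|_E\le C\|\lambda\|_E$.
\end{proof}

\begin{lemma}[Moving mass to a rapidly hit set]
\label{lem:lump}
Let $0<q\le1$, and suppose that $\E_a(x)\ge q\|x\|^2$ whenever $x$ vanishes on
$S$. There are weights $0\le w_u\le4\pi_u/q$, supported in $S$, such that for
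all $x,y$
\[
\Big|\sum_uw_ux_u\bar y_u-\ip xy\Big|
\le\frac{\E_a(x)^{1/2}\|y\|+\|x\|\,\E_a(y)^{1/2}}{q^{1/2}}
+\frac{\E_a(x)^{1/2}\E_a(y)^{1/2}}q .
\]
\end{lemma}

\begin{proof}
For a stochastic matrix $K$ from $V$ to $S\cup\{\partial\}$, and vectors
$x_i\in\R^n$ with $x_\partial=0$, set
\[
\Phi=q\sum_{i,u}\pi_iK_{iu}|x_i-x_u|^2-\sum_{\{u,v\}}c_{uv}|x_u-x_v|^2 .
\]
This is affine in $K$ and linear in the Gram matrix of the $x_i$. Given the
vectors, let $z_i$ be the distance from $x_i$ to
$\{x_u:u\in S\cup\{\partial\}\}$. Then $z$ vanishes on $S\cup\{\partial\}$ and
$|z_u-z_v|\le|x_u-x_v|$. Hence $\min_K\Phi\le q\|z\|^2-\E_a(z)\le0$.

The minimax theorem, applied to Gram matrices of trace one, gives a single $K$
with
\[
\sum_{i,u}\pi_iK_{iu}|x_i-x_u|^2\le\E_a(x)/q
\]
for all real, and hence all complex, scalar functions $x$. Put
$w_u=\sum_i\pi_iK_{iu}$. Expand $x_u\bar y_u-x_i\bar y_i$ in the increments
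$x_u-x_i$ and $y_u-y_i$, and apply Cauchy--Schwarz. The bound on $w_u$ follows
by taking $x=y=e_u$, since $\E_a(e_u)\le\pi_u$.
\end{proof}

\begin{lemma}[Distributing a kernel]
\label{lem:thin}
Let $h=\sum_{j\ge0}s_jh_j$ be a convex combination of kernels. Suppose that
$h_0$ has at most $P_0$ poles, that each other $h_j$ has at most $P$ poles, and
that for some $b\ge32$
\begin{equation}
\label{eq:bands}
|\hhat-\ghat|\le C_0\eps\,\theta\,|1+\xi|\quad(\Re\xi\ge0),\qquad
\sum_{j\ge1}s_je^{jb}\le\eps^2 .
\end{equation}
For small $\eps$ there is a $C\eps$-accurate certified model with
\[
d_i\le P_0+P\,\#\{j:i\in S_j\},
\]
where the $S_j$ are given by Theorem~\ref{thm:packing}. The relative bound of
Lemma~\ref{lem:loop} also holds. All constants depend only on $C_0$.
\end{lemma}

\begin{proof}
Let $w^j$ be the weights of Lemma~\ref{lem:lump} for $S_j$ and $q=e^{-jb}$.
Define
\[
g_i=\sum_{j\ge1}s_j\frac{w^j_i}{\pi_i}h_j+\Big(1-\sum_{j\ge1}s_j\frac{w^j_i}{\pi_i}\Big)h_0 .
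\]
The last coefficient is at least $1-4\eps^2\ge0$. So $g_i$ is a kernel with the
stated number of poles, and
\begin{equation}
\label{eq:diff}
g_i-h=\sum_{j\ge1}s_j\Big(\frac{w_i^j}{\pi_i}-1\Big)(h_j-h_0).
\end{equation}
Put $t_j=|\hhat_j-\hhat_0|\le1$. By \eqref{eq:disc} and $s_0\ge\frac12$,
\[
\sum_{j\ge1}s_jt_j^2\le2\,\Re(1-\hhat)\le C\theta .
\]
The last inequality follows from \eqref{eq:theta} and \eqref{eq:bands} when
$|\xi|\le1$, and from $\theta\ge\frac12$ otherwise. By Cauchy--Schwarz,
$\sum_{j\ge1}s_jt_je^{jb/2}\le C\eps\theta^{1/2}$. Also
$\sum_{j\ge1}s_jt_je^{jb}\le\eps^2$. Lemma~\ref{lem:lump}, applied to each term
of \eqref{eq:diff}, now gives
\[
|\ip{\diag(\ghat_i-\hhat)x}y|\le C\eps H_\xi(x)^{1/2}H_\xi(y)^{1/2}.
\]
Add the error $\hhat-\ghat$ and apply Lemma~\ref{lem:loop}.
\end{proof}

It remains to construct $h$. In both constructions we finally replace $\eps$ by
$\eps/C$, which changes $\ell$ by a constant.

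\subsection*{Theorem \ref{thm:main}: upper bounds}

Zolotarev's bound \citep{beckermann2017} states that for $0<r_0<r_1$ and
$d\ge1$ there are $p_1,\dots,p_d\in[r_0,r_1]$ such that
\[
\max_{[r_0,r_1]}B^2\le4\exp\Big(-\frac{\pi^2d}{\log(4r_1/r_0)}\Big),
\qquad B(r)=\prod_{l=1}^d\frac{r-p_l}{r+p_l}.
\]
Take $r_1/r_0=1/\eps$ and $d=\lceil(\ell+\log4)^2/\pi^2\rceil$, so that
$B^2\le\eps$ on the interval.

Let $\nu$ be a finite positive measure on $[r_0,r_1]$. Gauss quadrature gives a
positive measure $\nu'$ with at most $d+1$ atoms that agrees with $\nu$ on all
functions $F(r)/\prod_l(r+p_l)^2$, where $F$ is a polynomial of degree at most
$2d$. These include $1$ and $(1-B(\xi)^2B(r)^2)/(\xi+r)$. Write
$\psi_\xi(r)=\xi/(\xi+r)$. Since $|B(\xi)|\le1$ for $\Re\xi\ge0$,
\[
\Big|\int\psi_\xi\,d(\nu-\nu')\Big|\le\eps\int|\psi_\xi|\,d(\nu+\nu').
\]
For real $\xi$ this implies $\int\psi_\xi\,d\nu'\le3\int\psi_\xi\,d\nu$. Since
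$|\psi_\xi|\le\sqrt2\,\psi_{|\xi|}$, we conclude that
\begin{equation}
\label{eq:gauss}
\Big|\int\psi_\xi\,d(\nu-\nu')\Big|\le6\eps\int\psi_{|\xi|}\,d\nu .
\end{equation}

Now $1-\ghat=\int\psi_\xi\,d\mu$. Move the mass of $\mu$ above $1/\eps$ to the
point $1/\eps$, at a cost of at most $2\eps|\xi|$. Apply \eqref{eq:gauss} on
each block $(\eps^{i+1},\eps^i]$, $i\ge-1$. By \eqref{eq:thetatail}, the
resulting kernel $h$ satisfies the first condition in \eqref{eq:bands}.

Block $i\ge0$ has mass at most $2(1-\ghat(\eps^i))\le C\eps^{\gamma i}$. Put
$i_0=\lceil3/\gamma\rceil$. Let $s_0h_0$ collect the blocks $i\le i_0$, and let
$s_jh_j$ be block $i_0+j$. Then $s_j\le C\eps^3e^{-\gamma\ell j}$, so the second
condition in \eqref{eq:bands} holds with $b=\gamma\ell-1$ when $\eps$ is small.
Here $P_0\le C\ell^2$ and $P\le\ell^2/\pi^2+C\ell$, so
\[
\frac P{b-31}\le\frac\ell{\pi^2\gamma}+C .
\]
Lemma~\ref{lem:thin} and \eqref{eq:load} give both upper bounds. \qed

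\subsection*{Theorem \ref{thm:universal}}

Let $\tau(u)$, $0<u<1$, be nonincreasing and distributed as $1/r$ under $\mu$.
Then $1-\ghat=\int_0^1F(\tau(u))\,du$, where $F(t)=\xi t/(1+\xi t)$. Define $h$
by replacing $\tau$, on each cell $I_p=(e^{-\eps(p+1)},e^{-\eps p})$ with
$p\ge0$, by its mean $\tau_p$. By Taylor's formula, the error on this cell is
$\int F''(t)K_p(t)\,dt$, where
\[
K_p(t)=\int_{I_p}\big[(t-\tau(u))_+-(t-\tau_p)_+\big]\,du\in[0,t|I_p|].
\]
The function $K_p$ vanishes outside $(\inf_{I_p}\tau,\sup_{I_p}\tau)$, and these
intervals are disjoint. For $t$ in the $p$th interval,
$|I_p|\le2\eps e^{-\eps(p+1)}\le2\eps\,|\{\tau>t\}|$. Since
$|F''(t)|\le C|\xi|^2(1+|\xi|t)^{-3}$, we obtain from \eqref{eq:disc} and
\eqref{eq:theta}
\[
|\hhat-\ghat|\le2\eps\int_0^1\!\!\int_0^{\tau(u)}t|F''(t)|\,dt\,du
\le C\eps\int_0^1|F(\tau(u))|^2du\le C\eps\,\Re(1-\ghat)\le C\eps\theta .
\]

For $j\ge1$, let $s_jh_j$ collect the cells with
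$33j\le\eps p-2\ell<33(j+1)$, and let $s_0h_0$ collect the rest. Then
$s_j\le\eps^2e^{-33j}$, so \eqref{eq:bands} holds with $b=32$ and an absolute
$C_0$. Apply Lemma~\ref{lem:thin} and \eqref{eq:load} with $P\le34/\eps$ and
$P_0\le(2\ell+34)/\eps$. \qed

\section{Proofs of the lower bounds}
\label{app:lower}

Since $H_\xi\ge\theta\|\cdot\|^2$, accuracy implies the weaker inequality
\begin{equation}
\label{eq:weak}
\|\theta^{1/2}(\tl-\lambda)\|_2\le\eps\|\theta^{-1/2}f\|_2 .
\end{equation}

\begin{lemma}
\label{lem:lower}
Assume \eqref{eq:tail} and $\eps\le\eps_0$. A $d$-state model that satisfies
\eqref{eq:weak} for the linear network has
\[
d\ge n\qquad\text{and}\qquad d\ge\frac{(\ell-C)\Lambda}{\pi^2\gamma}-Cn\ell^2 .
\]
\end{lemma}

\begin{proof}
\emph{Antipodal forcings.} Let $X$ be a finite-dimensional real space of
forcings supported in $(0,t_0)$. Suppose that for each nonzero $f\in X$ there is
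a signal $\psi$, supported in $(t_0,\infty)$, with
\begin{equation}
\label{eq:test}
|(\lambda,\psi)|>\eps\|\theta^{-1/2}f\|_2\|\theta^{-1/2}\psi\|_2 .
\end{equation}
Then $d\ge\dim X$. Otherwise the Borsuk--Ulam theorem gives $f\ne0$ with
$z_{t_0}(f)=z_{t_0}(-f)$. The two model outputs then agree after $t_0$, while
the true outputs are opposite. Applying \eqref{eq:weak} to $\pm f$ contradicts
\eqref{eq:test}.

\emph{The bound $d\ge n$.} Fix continuous probability densities $f_0$ and
$\psi_0$, supported in $(0,\frac18)$ and $(\frac18,\frac14)$. For a unit vector
$v$, take $f=f_0v$ and $\psi=\psi_0v$. Since $0\le k\le1$, on $[0,\frac14]$ we
have $\|\lambda\|\le\frac43$ and $\|k*A\lambda\|\le\frac13$. So
$\ip\lambda v\ge e^{-1/4}-\frac13$ on the support of $\psi$. The norms in
\eqref{eq:test} are bounded, by \eqref{eq:thetatail} and $\gamma<1$. Hence
\eqref{eq:test} holds for small $\eps$.

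\emph{The test space.} We may assume $\delta\le\min(\gamma,1-\gamma)$ in
\eqref{eq:tail}. Let $m_l$ be the singular values of $I-aA$ for $\|\cdot\|$,
with real orthonormal right singular vectors $v_l$. Then
\[
\sum_l\log(1/m_l)=\Lambda,\qquad m_l\ge1-a\ge c\sigma^\gamma .
\]
Put $\eta=\eps^{4/\delta}$ and $K=(\ell-C_1)/\pi$, where $C_1\ge\pi$ is chosen
below. Define the possibly empty intervals
\[
J_l=\big[\log\eta^{-2},\ \log T_l\big],\qquad T_l=\eta\,(\eta/m_l)^{1/\gamma}.
\]
Let $\zeta_l$ be a real combination of the Dirichlet sine functions on $J_l$ of
frequency at most $K$, extended by zero. Set
\[
\zeta=\sum_l\zeta_lv_l,\qquad\chi(t)=t^{-(1+\gamma)/2}\zeta(\log t)\quad(t>0),
\]
and $\chi(t)=0$ for $t\le0$. For $t_0>\max_lT_l$, put
\[
f(t)=e^{\sigma t}\chi(t_0-t),\qquad\psi(t)=e^{\sigma t}\chi(t-t_0).
\]
These forcings form a space of dimension
\[
\sum_l\Big\lfloor\frac{K|J_l|}\pi\Big\rfloor\ge\frac{(\ell-C_1)\Lambda}{\pi^2\gamma}-Cn\ell^2 .
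\]
It remains to verify \eqref{eq:test}. Below, $\mathcal F$ is the Fourier
transform, and $\widehat f,\widehat\psi$ are evaluated at
$\xi=\sigma+i\omega$. Their $v_l$-components have modulus
$|\mathcal F\chi_l(\omega)|$.

\emph{The main term.} Put
$Z=\int(1+|s|)^{-\gamma}\|\mathcal F\zeta(s)\|^2ds$. Under the probability
measure proportional to $\|\mathcal F\zeta\|^2ds$, the mean of $|s|$ is at most
$K$, because $\|\zeta'\|_{L^2}\le K\|\zeta\|_{L^2}$. Two decreasing functions of
$|s|$ are positively correlated. Together with Jensen's inequality, this gives
\begin{equation}
\label{eq:jensen}
\|\zeta\|_{L^2}^2\le\ell Z,\qquad
\int(1+|s|)^{-\gamma}e^{-\pi|s|}\|\mathcal F\zeta\|^2ds\ge e^{-\pi K}Z .
\end{equation}
The multiplier $(i\omega)^{-\gamma}$ is convolution with
$t_+^{\gamma-1}/\Gamma(\gamma)$. In logarithmic time, therefore,
\[
I_0:=\frac1{2\pi}\int\ip{(i\omega)^{-\gamma}\widehat f}{\widehat\psi}\,d\omega
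=\frac1{\Gamma(\gamma)}\iint\Big(2\cosh\frac{y-y'}2\Big)^{\gamma-1}\ip{\zeta(y)}{\zeta(y')}\,dy\,dy' .
\]
The Fourier transform of $(2\cosh\frac y2)^{\gamma-1}$ is
$|\Gamma(\frac{1-\gamma}2+is)|^2/\Gamma(1-\gamma)$. By Stirling's formula, it is
at least $c(1+|s|)^{-\gamma}e^{-\pi|s|}$. Hence
\begin{equation}
\label{eq:mainterm}
I_0\ge c\,e^{C_1}\eps Z .
\end{equation}

In the same way, $\int|\omega|^{-\gamma}\|\mathcal F\chi\|^2d\omega$ is a
constant times the quadratic form in $\zeta$ with kernel
$|2\sinh\frac y2|^{\gamma-1}$. This kernel is integrable, decreasing in $|y|$
and at most $|y|^{\gamma-1}$. Splitting its Fourier integral at $|y|=1/|s|$
bounds the transform by $C(1+|s|)^{-\gamma}$. Also
$\|\chi\|_{L^2}^2\le\eta^{2\gamma}\|\zeta\|_{L^2}^2$. With
\eqref{eq:thetatail}, this yields
\begin{equation}
\label{eq:norms}
\int|\omega|^{-\gamma}\|\mathcal F\chi\|^2d\omega\le CZ,\qquad
\|\theta^{-1/2}f\|_2^2=\|\theta^{-1/2}\psi\|_2^2\le CZ .
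\end{equation}

\emph{The remainder.} The true transfer matrix $R$ satisfies
\[
R^{-1}=(1+\xi)(I-\khat A)=(1+\xi)\Big(1-\frac\khat a\Big)I+\frac\ghat a(I-aA).
\]
For all $\omega\ne0$ we have
$\|R\|\le2/(|1+\xi|\theta)\le C|\omega|^{-\gamma}$. Put
$p=\beta(i\omega)^\gamma$, and call $\omega$ \emph{good for $l$} if
$\eta/T_l\le|\omega|\le\eta$. At such a frequency,
\[
c\sigma^\gamma\le1-a\le m_l\le\eta|\omega|^\gamma ,
\]
so \eqref{eq:tail} gives $(1+\xi)(1-\khat/a)=p\,(1+O(\eta^\delta))$. If $x$ lies
in the span of the $v_l$ for which $\omega$ is good, then
$\|(I-aA)x\|\le\eta|\omega|^\gamma\|x\|$. Hence
\[
\|(R-p^{-1})x\|=\|p^{-1}R\,(p-R^{-1})x\|\le C\eta^\delta|\omega|^{-\gamma}\|x\| .
\]

On the other components we use $\|R-p^{-1}\|\le C|\omega|^{-\gamma}$. They
carry little energy:
\[
\int_{\omega\text{ not good for }l}|\omega|^{-\gamma}|\mathcal F\chi_l|^2d\omega
\le C\Big(\frac\eta{T_l}\Big)^{1-\gamma}\|\chi_l\|_{L^1}^2+C\eta^{-\gamma}\|\chi_l\|_{L^2}^2
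\le C\eta^\delta\|\zeta_l\|_{L^2}^2 ,
\]
because $\|\chi_l\|_{L^1}^2\le CT_l^{1-\gamma}\|\zeta_l\|_{L^2}^2$. By
Cauchy--Schwarz, \eqref{eq:jensen} and \eqref{eq:norms},
\[
\big|(\lambda,\psi)-I_0/\beta\big|\le C\eta^{\delta/2}\ell^{1/2}Z\le C\eps Z .
\]
None of the constants $c,C$ depends on $C_1$. For large $C_1$,
\eqref{eq:mainterm} and \eqref{eq:norms} therefore imply \eqref{eq:test}.
\end{proof}

\subsection*{Theorem \ref{thm:main}: lower bounds}

Lemma~\ref{lem:lower} gives the lower bounds in (i). For (ii), take an
$\eps$-accurate certified model and a set $U$ attaining $\Lambda^*$. Let
$\varphi_i$ be the identity for $i\in U$ and zero otherwise, and use forcings
that vanish outside $U$. The components in $U$ of both solutions obey
\eqref{eq:net} for the linear Perron network $A_U$. The model restricted to $U$
has $\sum_{i\in U}(1+d_i)$ states, and it inherits \eqref{eq:weak}. By
Lemma~\ref{lem:lower},
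\[
|U|\,\big(1+\max_id_i\big)\ge\frac{(\ell-C)\Lambda(U)}{\pi^2\gamma}-C|U|\ell^2 .
\]
Division by $|U|$ completes the proof. \qed

\end{document}
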